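\documentclass[paper=a4, fontsize=11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\sH}{s_{\mathrm{HBL}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{Parallelepipeds meeting HBL bounds\\ by Gaussian elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The discrete H\"older-Brascamp-Lieb (HBL) inequality limits how many
iterations of a loop nest with linear array accesses can run on a given amount of
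data. Demmel and Rusciano proved that this limit, whenever it is finite, is attained
up to constant factors by parallelepiped tiles, which can be computed from a
sufficient list of subgroups for the HBL linear program. We give a simpler proof of
their theorem. The tile comes from one Gaussian elimination for each subgroup in a
dual solution, and the same eliminations, applied to the subscripts of an array,
bound the data that the tile needs. One short lemma replaces both the reduction of
the dual solution to a flag and the geometric estimate for images of parallelepipeds.
\end{abstract}

\section{Background: The HBL Bound and Optimal Tiles}

Let $\phi_i:\Z^d\to\Z^{d_i}$, $i=1,\dots,n$, be linear maps. An HBL inequality
bounds the size of a set by the sizes of its images:
\begin{equation}\label{hbl}
 |S|\le\prod_i|\phi_i(S)|^{s_i}\qquad\text{for all finite non-empty }S\subset\Z^d .
\end{equation}
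By \cite[Theorem 1.4 and Proposition 2.2]{CDKSY15}, which builds on \cite{BCCT},
exponents $s_i\ge0$ satisfy (\ref{hbl}) exactly when
\begin{equation}\label{ranks}
 \sum_i s_i\rank(\phi_i(H))\ge\rank(H)\qquad\text{for all subgroups }H\subseteq\Z^d .
\end{equation}
Write $\sH$ for the least value of $\sum_i s_i$ over the $s\ge0$ that satisfy
(\ref{ranks}).

Such $s$ exist if and only if $\bigcap_i\ker(\phi_i)=\{0\}$. Indeed, in that case
each $H$ embeds in $\bigoplus_i\phi_i(H)$, so $s=(1,\dots,1)$ works. Otherwise
arbitrarily long segments in the common kernel have one-point images, and there is
no bound to attain.

\medskip
In the application to communication, a point $x\in\Z^d$ is an iteration of a loop
nest without data dependencies, and it uses entry $\phi_i(x)$ of the $i$th array. By
(\ref{hbl}), a fast memory of size $M$ holds the data for at most $M^{\sH}$
iterations. One would like to cut the loop nest into congruent blocks of about this
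size.

\begin{definition}[{\cite[Definition 2]{DR}}]\label{optimal}
Sets $S(M)\subset\Z^d$, $M=1,2,\dots$, are \emph{asymptotically optimal tiles} if
each of them tiles $\Z^d$ by translations and
\[
 |S(M)|=\Theta(M^{\sH}),\qquad |\phi_i(S(M))|=O(M)\quad(i=1,\dots,n).
\]
\end{definition}

The implied constants may depend on everything except $M$. The main result of Demmel
and Rusciano \cite[Theorem 18 and Corollary 19]{DR} is that, when $\sH$ is finite,
there are asymptotically optimal parallelepipeds with edge directions independent of
$M$, and that they can be computed once the linear program for $\sH$ has been written
down. We reprove both of their statements, as Corollaries \ref{central} and
\ref{flag}. Their separate results on exact constants in two special cases are not
treated here.

\section{Background: The Dual LP and Earlier Constructions}

All ranks in (\ref{ranks}) lie between $0$ and $d$, so there are only finitely many
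distinct constraints. Call a finite list of subgroups $E_1,\dots,E_k$
\emph{sufficient} if minimizing $\sum_i s_i$ over $s\ge0$, subject only to the
constraints from this list, still gives $\sH$. The dual of that linear program (LP)
is
\begin{equation}\label{dual}
\begin{array}{ll}
 \text{maximize}   & \sum_j y_j\rank(E_j)\\[3pt]
 \text{subject to} & \sum_j y_j\rank(\phi_i(E_j))\le1\quad(i=1,\dots,n),\qquad y\ge0 .
\end{array}
\end{equation}
By strong duality its maximum is attained and equals $\sH$. This is the only fact
beyond elementary linear algebra that our proof uses.

\medskip
A solution $y$ suggests adding together cubes of side $M^{y_j}$, one in each $E_j$.
This works if the $E_j$ are independent. If they are not, the sum can have too few
points, and this is the difficulty in the theorem. Earlier work proceeds as follows.

\begin{itemize}
\item For coordinate projections, the coordinate axes form a sufficient list and
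rectangular tiles are optimal \cite[Theorem 7.1]{CDKSY13}. See \cite{DD} for
arbitrary loop bounds.

\item The general proof in \cite{DR} has two stages. The first is uncrossing: weight
is moved from incomparable subgroups $V,W$ to $V+W$ and $V\cap W$ until the support of
$y$ is a flag, that is, a chain. This needs a submodular inequality and a termination
argument (Lemma 14 and Theorem 15 there). The second stage builds a parallelepiped on
the flag and estimates its images by Gram-Schmidt orthogonalization (Lemma 17 and
Theorem 18).

\item O'Neill \cite[Section 2]{ON} carries both stages over to $\mathbb{R}^d$. He
uncrosses one subspace $V$ at a time against a flag $(W_i)$, which produces the
subspaces $W_i+(V\cap W_j)$.

\item For existence alone, the first stage is shorter if one takes an optimal $y$
that maximizes $\sum_H y_H\rank(H)^2$. This is standard; see \cite[Lemma 3.1]{H},
which credits the result to Gr\"oflin and Hoffman. The submodular inequality and the
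second stage are still needed.
\end{itemize}

Our proof leaves $y$ as it is and needs neither stage. The elimination step that it
uses is not new. Written in the dual basis, it is the subgradient step of Hirai
\cite[Lemmas 2.3 and 2.6]{H}, who applies it, after uncrossing, to solve a closely
related LP approximately. Sorting rows by degree, eliminating, and raising the degrees
of the pivots is also the basic step of order basis algorithms for polynomial matrices
\cite{BL,GJV}. The spaces in (\ref{levels}) below have the same form as O'Neill's.
What we add is the observation that this step, run along an arbitrary dual vector,
produces the tile, and that a second run on the rows of $\phi_i$ bounds the image of
the tile.

\section{Building a Tile by Elimination}

\subsection{Parallelepipeds}

\begin{definition}[Parallelepiped]\label{box}
Given independent \emph{edges} $v_1,\dots,v_d\in\Z^d$ and real \emph{exponents}
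$a_1,\dots,a_d\ge0$, put $N_\ell=\lfloor M^{a_\ell}\rfloor$ and
\[
 S(M)=\Big\{\sum_\ell c_\ell v_\ell \;:\; c_\ell\in\Z,\ 0\le c_\ell<N_\ell\Big\}.
\]
\end{definition}

An edge with exponent $0$ contributes nothing, so tiles of lower dimension are
included.

\begin{proposition}\label{tiles}
The set $S(M)$ has $\Theta(M^{a_1+\dots+a_d})$ points and tiles $\Z^d$ by
translations.
\end{proposition}

\begin{proof}
It has $\prod_\ell N_\ell$ points, and $M^{a_\ell}/2\le N_\ell\le M^{a_\ell}$. Write
$z^{(\ell)}\in\Q$ for the $\ell$th coordinate of $z$ in the basis $v_1,\dots,v_d$, and
take the translations
\[
 T=\{z\in\Z^d \;:\; N_\ell\text{ divides }\lfloor z^{(\ell)}\rfloor
 \text{ for all }\ell\}.
\]
For $x\in\Z^d$ and integers $c_\ell$, the point $x-\sum_\ell c_\ell v_\ell$ lies in
$T$ exactly when $c_\ell\equiv\lfloor x^{(\ell)}\rfloor\pmod{N_\ell}$ for all $\ell$.
So $x$ is a point of $S(M)$ plus a point of $T$ in exactly one way.
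\end{proof}

\subsection{Sweeps}

We will construct the faces of the parallelepiped and read off its edges at the end.
A \emph{form} is a linear map $\Q^d\to\Q$. For a subgroup $E\subseteq\Z^d$, let
$E^\perp$ be the space of forms that vanish on $E$. Spans and linear combinations are
over $\Q$, and the empty combination is $0$.

\begin{definition}[Weighted List]
A \emph{weighted list} $F$ consists of forms $f_1,\dots,f_m$, not necessarily
independent, with real weights $a_1,\dots,a_m\ge0$. Its \emph{total weight} and its
\emph{levels} are
\[
 w(F)=\sum_\ell a_\ell,\qquad
 F_t=\spn\{f_\ell : a_\ell\le t\}\quad(t\in\mathbb{R}).
\]
\end{definition}

Think of a form of weight $a$ as one that has size $O(M^a)$ on the tile. Stretching
the tile along $E$ by a factor $M^\eta$ should not affect the forms that vanish on
$E$. The following procedure makes as many forms as possible vanish there, and charges
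$\eta$ to each of the others.

\begin{algorithm}[H]
\caption{Sweep a weighted list by $(E,\eta)$}\label{sweep}
\begin{algorithmic}[1]
\State Input: weighted list $F$, subgroup $E\subseteq\Z^d$, real number $\eta\ge0$
\State Output: weighted list $F'$ of the same length
\State Sort the list so that $a_1\le\dots\le a_m$; no form is a pivot yet
\For{$\ell=1$ to $m$}
  \If{$f_\ell$ agrees on $E$ with a linear combination of the pivots so far}
    \State subtract that combination from $f_\ell$
  \Else
    \State declare $f_\ell$ a pivot
  \EndIf
\EndFor
\State Add $\eta$ to the weight of every pivot, and return the list
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Sweep Lemma]\label{SL}
Suppose the forms of $F$ span the row space of an integer matrix $L$. Then so do the
forms of $F'$, and
\begin{align}
 w(F')&=w(F)+\eta\rank(L(E)),\label{weight}\\
 F'_t&=F_{t-\eta}+(F_t\cap E^\perp)\qquad\text{for all }t.\label{levels}
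\end{align}
\end{lemma}

\begin{proof}
Consider the list just before the last line of Algorithm \ref{sweep}. Each subtraction
has changed a form by a combination of other forms of no greater weight, so the span
and all the levels $F_t$ are unchanged. By construction the pivots have independent
restrictions to $E$, and the non-pivots vanish on $E$.

The number of pivots is therefore the dimension of the row space of $L$ restricted to
$E$, which is $\rank(L(E))$. This gives (\ref{weight}).

It also follows that a combination of the forms vanishes on $E$ exactly when its
coefficients on the pivots are zero. So $F_t\cap E^\perp$ is spanned by the non-pivots
of weight at most $t$. As $\eta\ge0$, the right side of (\ref{levels}) is spanned by
these together with the pivots of weight at most $t-\eta$. These are exactly the forms
whose new weight is at most $t$.
\end{proof}

\section{Attainability from an Arbitrary Dual Vector}

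The construction sweeps once for each subgroup, in any order.

\begin{algorithm}[H]
\caption{Find the edges and exponents of the tile}\label{build}
\begin{algorithmic}[1]
\State Input: subgroups $E_1,\dots,E_k\subseteq\Z^d$, real numbers $y_1,\dots,y_k\ge0$
\State Output: edges $v_1,\dots,v_d$ and exponents $a_1,\dots,a_d$
\State $F\leftarrow$ any basis of the forms (say, the coordinates), with all weights $0$
\For{$j=1$ to $k$}
  \State sweep $F$ by $(E_j,y_j)$
\EndFor
\State $v_1,\dots,v_d\leftarrow$ the basis dual to the forms of $F$, each vector
scaled to lie in $\Z^d$
\State $a_1,\dots,a_d\leftarrow$ the corresponding weights of $F$
\end{algorithmic}
\end{algorithm}

The dual basis exists because sweeps preserve the length and the span of the list.

\begin{theorem}[Swept Parallelepiped Theorem]\label{main}
Let $E_1,\dots,E_k$ be any subgroups of $\Z^d$ and let $y_1,\dots,y_k\ge0$. The
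parallelepiped $S=S(M)$ given by Algorithm \ref{build} tiles $\Z^d$, and for every
linear map $L:\Z^d\to\Z^m$,
\[
 |S|=\Theta\big(M^{\sum_j y_j\rank(E_j)}\big),\qquad
 |L(S)|=O\big(M^{\sum_j y_j\rank(L(E_j))}\big).
\]
\end{theorem}

\begin{proof}
By (\ref{weight}) for the identity matrix, $\sum_\ell a_\ell=\sum_j y_j\rank(E_j)$.
Proposition \ref{tiles} then gives the tiling and the size of $S$.

Let $G$ be the list of rows of $L$, with all weights $0$, and sweep it alongside $F$
by $(E_1,y_1),\dots,(E_k,y_k)$. At the start,
\begin{equation}\label{inclusion}
 G_t\subseteq F_t\qquad\text{for all }t,
\end{equation}
since $G_t=\{0\}$ for $t<0$ and $F_t$ contains every form for $t\ge0$. The right side
of (\ref{levels}) respects inclusion of levels, so (\ref{inclusion}) still holds after
each sweep.

Let $g_1,\dots,g_m$ be the final forms of $G$, rescaled to have integer coefficients,
and let $b_1,\dots,b_m\ge0$ be their weights. By (\ref{inclusion}), $g_r$ is a
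combination of the final forms $f_\ell$ with $a_\ell\le b_r$. Hence $g_r(v_\ell)=0$
whenever $a_\ell>b_r$. The values of $g_r$ on $S$ are thus integers of absolute value
at most $M^{b_r}\sum_\ell|g_r(v_\ell)|$, and there are $O(M^{b_r})$ of them. The $g_r$
span the row space of $L$, so their values at a point $x$ determine $L(x)$. Therefore
\[
 |L(S)|\le\prod_r|g_r(S)|=O\big(M^{w(G)}\big),
\]
and $w(G)=\sum_j y_j\rank(L(E_j))$ by (\ref{weight}).
\end{proof}

The attainability theorem follows at once.

\begin{corollary}[{\cite[Corollary 19]{DR}}]\label{central}
If $\bigcap_i\ker(\phi_i)=\{0\}$, there are asymptotically optimal parallelepiped
tiles whose edges and exponents do not depend on $M$. They can be computed from any
sufficient list of subgroups.
\end{corollary}

\begin{proof}
Run Algorithm \ref{build} on an optimal solution $y$ of (\ref{dual}), and apply
Theorem \ref{main} with $L=\phi_i$. The first exponent is $\sH$ by strong duality, and
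the second is at most $1$ by feasibility.
\end{proof}

Given $y$ and bases of the $E_j$, Algorithm \ref{build} consists of $k$ Gaussian
eliminations and one matrix inversion. Each takes at most an absolute constant times
$d^3$ arithmetic operations; we make no claim about bit lengths. The translations are
given explicitly in the proof of Proposition \ref{tiles}, so no Smith normal form is
needed. As in \cite{DR}, finding a sufficient list is a separate problem.

\medskip
The particular tiles used in \cite{DR} are also covered. They arise when the sweeps
have nothing to subtract.

\begin{corollary}[{\cite[Theorem 18]{DR}}]\label{flag}
Let $Y_1,\dots,Y_k$ be independent subgroups, let $E_j=Y_1+\dots+Y_j$, and let $y$ be
feasible for (\ref{dual}) with value $\sH$. In each $Y_h$ choose $\rank(Y_h)$
independent edges, and give them the exponent $y_h+\dots+y_k$. The resulting
parallelepipeds are asymptotically optimal.
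\end{corollary}

\begin{proof}
Complete the edges to $d$ independent vectors of $\Z^d$ if necessary, and start
Algorithm \ref{build} from the dual basis. The forms dual to the edges in
$Y_1,\dots,Y_j$ are independent on $E_j$, and the other forms vanish on $E_j$. So the
$j$th sweep changes no form, and adds $y_j$ to the exponents of exactly those edges.
The output is the stated parallelepiped, and Theorem \ref{main} applies.
\end{proof}

\appendix
\section{Example: Three Overlapping Subgroups}

We run the construction on a dual solution whose subgroups are neither independent nor
nested. The maps come from \cite[Appendix A.2]{DR}. On $\Z^4$ put $p=x_1+x_2$ and
$q=x_3+x_4$, and let
\[
 \phi_1=(x_1,x_3),\quad \phi_2=(x_2,x_4),\quad
 \phi_3=(x_1,x_2,q),\quad \phi_4=(p,x_3,x_4).
\]
Take $E_1=\ker(p)$, $E_2=\ker(q)$ and $E_3=\ker(p+q)$. Each has rank $3$, and each
$\phi_i(E_j)$ has rank $2$. So $y=(\frac16,\frac16,\frac16)$ is feasible with value
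$\frac32$. The kernels of $\phi_2,\phi_3,\phi_4$ are independent, so
$s=(0,\frac12,\frac12,\frac12)$ satisfies (\ref{ranks}). Hence $\sH=\frac32$ and $y$ is
optimal.

The table follows the list $F$ and the list $G$ for $L=\phi_3$, with weights in units
of $\frac16$.
\[
\begin{array}{l|l|l}
 & F & G\\ \hline
 \text{start}      & (x_1,0),\ (x_2,0),\ (x_3,0),\ (x_4,0) & (x_1,0),\ (x_2,0),\ (q,0)\\
 \text{after }E_1  & (p,0),\ (x_1,1),\ (x_3,1),\ (x_4,1)   & (p,0),\ (x_1,1),\ (q,1)\\
 \text{after }E_2  & (p,1),\ (q,1),\ (x_1,2),\ (x_3,2)     & (p,1),\ (q,1),\ (x_1,2)\\
 \text{after }E_3  & (p+q,1),\ (p,2),\ (x_1,3),\ (x_3,3)   & (p+q,1),\ (p,2),\ (x_1,3)
\end{array}
\]
In terms of the standard basis $e_1,\dots,e_4$, the tile has edges
\[
 e_4,\quad e_2-e_4,\quad e_1-e_2,\quad e_3-e_4
 \qquad\text{with exponents}\qquad \tfrac16,\ \tfrac13,\ \tfrac12,\ \tfrac12 .
\]
It has $\Theta(M^{3/2})$ points. The final list $G$ shows that the entries it needs
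from the third array fit in a rectangular buffer indexed by $p+q$, $p$ and $x_1$, with
sides $O(M^{1/6})$, $O(M^{1/3})$ and $O(M^{1/2})$.

The map $\phi_2$ sends no edge to zero, so counting its image edge by edge gives only
$O(M^{3/2})$. In the sweeps, its two rows are pivots every time and each ends with
weight $\frac12$. This gives the required bound $O(M)$.

\end{document}
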